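\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Infinite-Horizon Principal-Agent MDPs:\\
Nearly Tight Bounds for Reaching Subgame Perfection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal who delegates a task to an AI agent can steer it with contracts, even when its actions are hidden. Ivanov et al.\ showed that a simple meta-algorithm finds a subgame-perfect equilibrium of this interaction within $T+1$ iterations when the horizon is $T$, and that it can cycle when the horizon is infinite. We extend their guarantee, with an arbitrarily small error for the principal, to every discounted infinite-horizon instance. Let $S$ be the state space and $H=1/(1-\gamma)$. We run the meta-algorithm for $K=O(|S|H\eps^{-1}\log(2/\eps))$ iterations on the $K$-stage truncation, and fold its output into deterministic policies whose only memory is one counter. After every history, the agent best-responds exactly and the principal can gain at most $\eps H$ by deviating. We prove that truncations of length $\Omega(|S|H/\eps)$ are necessary, so the bound is optimal in all three parameters up to the logarithm. Finally, we show that memory matters: exact stationary equilibria exist if contracts are randomized, but approximating one is PPAD-hard with two actions and two outcomes.
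\end{abstract}

\section{Introduction}

Many tasks that are delegated to AI agents, such as maintaining a service, have no final step. The party that delegates such a task usually sees results but not effort, and is free to revise its payments at any time. A payment scheme for this setting has to remain credible however long the interaction has lasted.

Ivanov, D\"utting, Talgam-Cohen, Wang and Parkes~\cite{ivanov} model delegation as a Markov Decision Process (MDP) in which a principal offers a contract in every state. Their \emph{meta-algorithm} alternates between solving the agent's MDP and the principal's MDP. Their main theorem says that, for a finite horizon $T$, it finds a subgame-perfect equilibrium (SPE) within $T+1$ iterations. For hidden actions and an infinite horizon, they give an instance on which it cycles.

In a single-agent MDP, one would truncate after about $H\log(1/\eps)$ steps, where $H=1/(1-\gamma)$. This does not give subgame perfection. The truncated policies say nothing about late subgames, and those subgames cannot simply be filled in afterwards. A small change in the future can change the action that the principal implements, and with it the agent's rent by a large amount.

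\textbf{Our Contribution.}
We determine, up to a logarithm, how long a truncation must be to yield an approximate SPE of the infinite game.

We first show that $O(|S|H\eps^{-1}\log(2/\eps))$ stages, and hence as many iterations of the meta-algorithm, always suffice (Theorem~\ref{th:main}). No assumption is made on transitions or on how informative outcomes are. The resulting policies are deterministic, use no public randomness, and respect limited liability. The agent is exactly optimal after every history, and the principal is optimal up to $\eps H$. They can be computed in time polynomial in the input size, $H$ and $1/\eps$.

The linear dependence on $1/\eps$ is the main difficulty, since a grid on the two players' values has order $\eps^{-2}$ cells per state. We never match both values at once. The agent's value is maintained through small bonuses. The principal's value is allowed to change substantially, and is controlled by an optimal stopping problem together with a credible punishment.

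Next, we prove that $\Omega(|S|H/\eps)$ stages are necessary (Theorem~\ref{th:lower}). In our instances, shorter truncations misjudge the principal's utility by $\Omega(H)$ compared with \emph{every} approximate SPE, including randomized and history-dependent ones.

Finally, we consider stationary policies, which the unmodified meta-algorithm searches over (Theorem~\ref{th:stationary}). Deterministic stationary equilibria can fail to exist, even approximately. Randomized ones exist, but are PPAD-hard to approximate.

\subsection{Related Work}

The closest work is~\cite{ivanov}. Wu et al.~\cite{wu} solve a nearly identical finite-horizon model by backward induction with least-payment contracts, and Y{\i}lmaz et al.~\cite{yilmaz} extend this to an agent with a misspecified model. Gan et al.~\cite{gan} and Bollini et al.~\cite{bollini} compute history-dependent policies for a principal who can commit over a finite horizon. Our principal cannot commit, so its own incentives must also hold in every subgame.

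Fudenberg and Levine~\cite{fl} relate equilibria of infinite games to those of their truncations, with errors discounted to time zero. We measure errors at the time of the deviation, as Mailath et al.~\cite{mps} do. The idea of reading non-convergent value iterates as a non-stationary equilibrium is due to Zinkevich et al.~\cite{zinkevich}, whose cyclic equilibria repeat a sequence of entire stage policies.

Our construction also builds on promised utility~\cite{spear}, self-generating payoff sets~\cite{aps}, and punishments that restart after each deviation~\cite{abreu}. Burkov and Chaib-draa~\cite{burkov} obtain automata for repeated games by discretizing payoff sets. Goldl\"ucke and Kranz~\cite{gk} use transfers to simplify equilibria of stochastic games in which all players can pay. Limited liability rules this out here. Our bonuses play a role similar to the nudges of~\cite{ivanov}.

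Bucarey et al.~\cite{bucarey} show that stationary strong Stackelberg equilibria need not exist in general stochastic games. Stationary equilibria are PPAD-hard in turn-based stochastic games~\cite{dgz,jms,hn}. Theorem~\ref{th:stationary} is a counterpart for contracts, proved with standard tools: a fixed-point argument in the style of Fink~\cite{fink} and a reduction from \textsc{Pure-Circuit}~\cite{pure}.

\section{Problem Setup}

This section recalls the model of~\cite{ivanov} and the finite-horizon result that we extend.

\subsection{Discounted Hidden-Action Principal-Agent MDPs}

There are finite sets $S$, $A$ and $O$ of states, actions and outcomes, an initial state $s_0$, and a discount factor $\gamma\in(0,1)$. In state $s$, the principal offers a contract $b\in B=\mathbb{R}_{\ge0}^O$. The agent sees it and takes a hidden action $a$. An outcome $o\sim\mathcal O(s,a)$ and a next state $s'\sim\mathcal T(s,o)$ are then drawn. The agent receives $r(s,a)+b(o)$ and the principal receives $r^p(s,o)-b(o)$. Each maximizes its expected discounted sum of payoffs. We normalize $|r|,|r^p|\le1$, so values are on the scale of $H=1/(1-\gamma)$.

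For continuation values $f\in\mathbb R^S$, define
\begin{align*}
Q(s,b,a;f)&=r(s,a)+\E[b(o)+\gamma f(s')],\\
Q^p(s,b,a;f)&=\E[r^p(s,o)-b(o)+\gamma f(s')],
\end{align*}
and let $\BR(s,b;f)=\argmax_aQ(s,b,a;f)$. This set does not change when a constant is added to all coordinates of $b$ or of $f$. We write $x^+=\max\{x,0\}$.

\subsection{Truncations and the Meta-Algorithm}

The \emph{$K$-stage truncation} ends after steps $0,\dots,K-1$. We index its stages by the number $k$ of steps that remain. A deterministic Markov SPE of the truncation is described by a \emph{backward-induction sequence}: $U_0=V_0=0$ and, for $k\ge1$ and $s\in S$,
\begin{equation}\label{eq:bi}
\begin{gathered}
(b_k(s),a_k(s))\in\argmax_{b\in B,\ a\in\BR(s,b;U_{k-1})}Q^p(s,b,a;V_{k-1}),\\
U_k(s)=Q(s,b_k(s),a_k(s);U_{k-1}),\qquad
V_k(s)=Q^p(s,b_k(s),a_k(s);V_{k-1}).
\end{gathered}
\end{equation}
Here $U_k$ is the agent's value and $V_k$ is the principal's. The maximization amounts to one linear program (LP) per action.

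An iteration of the meta-algorithm computes the agent's best response to the principal's current policy, and then the principal's optimal policy against that response. We assume a fixed rule for breaking the principal's ties. Iteration $k$ then settles stage $k$, so the truncation is solved within $K$ iterations. This is Theorem~3.3 of~\cite{ivanov} with $T=K-1$. Our proofs use only~\eqref{eq:bi} and hold however its ties are broken.

\section{Infinite-Horizon Setting}\label{sec:infinite}

We define the solution concept, give the algorithm, and then show that its truncation length is nearly optimal.

\subsection{Approximate Subgame-Perfect Equilibrium}

A \emph{history} $h$ lists the past states, contracts and outcomes, followed by the current state. Policies have the form $\rho(h)\in\Delta(B)$ and $\pi(h,b)\in\Delta(A)$. Let $U(h)$ and $V(h)$ be the values of the agent and the principal under $(\rho,\pi)$, discounted from the end of $h$.

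\begin{definition}\label{def:spe}
The pair $(\rho,\pi)$ is an \emph{$\eps$-SPE} if the following hold after every history $h$.
\begin{enumerate}
\item[(i)] After every contract $b\in B$, the policy $\pi$ is optimal for the agent against $\rho$. Ties between optimal actions are broken in favor of the principal.
\item[(ii)] No policy of the principal earns more than $V(h)+\eps H$ against $\pi$.
\end{enumerate}
An \emph{SPE} is a $0$-SPE.
\end{definition}

Condition (ii) covers deviations in any number of steps. Condition (i) is exact. This matters because an agent that corrects a slightly suboptimal action can change the principal's utility by a large amount.

\subsection{Folded Meta-Algorithm for Finding $\eps$-SPE}

For $\eps\in(0,1]$, set
\[
\delta=\frac{\eps H}{5},\qquad
L=\Bigl\lceil H\ln\frac{20}{\eps}\Bigr\rceil,\qquad
N=2|S|\Bigl(\Bigl\lfloor\frac{20}{\eps}\Bigr\rfloor+1\Bigr),\qquad
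K^*=(N+1)(2L+1).
\]
Take a backward-induction sequence of length $K\ge K^*$. The players keep a counter $m$, which starts at $K$ and normally decreases by one in each step. \emph{Folding} sends the counter back up before it runs out. It has four ingredients.

\textbf{Window.}
Choose $m_0\ge0$, $m_1=m_0+L$ and $m_2=m_0+2L<K$ with the following property. For each $s\in S$ and $m\in[m_0,m_2]$, there are stages $\tau=\tau(s,m)$ and $\tau'=\tau'(s,m)$ in $(m_2,K]$ such that
\begin{equation}\label{eq:window}
|U_\tau(s)-U_m(s)|\le\delta,\qquad |V_{\tau'}(s)-V_m(s)|\le\delta .
\end{equation}
Such a window exists by Lemma~\ref{lem:window}. The stages $\tau$ and $\tau'$ may differ, so $V_\tau(s)$ can be far from $V_m(s)$.

\textbf{Bonuses.}
The counter takes values in $[m_0,K]$. At the pair $(s,m)$, the principal reuses the contract of a stage $k$ from the set
\[
I(s,m)=\begin{cases}
\{\tau(s,m)\}&\text{if }m=m_0,\\
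\{m,\tau(s,m)\}&\text{if }m_0<m\le m_1,\\
\{m\}&\text{if }m>m_1.
\end{cases}
\]
Whichever stage is used, the agent is promised the value $U_m(s)+\xi_m$, where $\xi_m=2\delta\gamma^{(m-m_1)^+}$. The promise is kept by adding to every payment the bonus
\begin{equation}\label{eq:bonus}
\beta(s,m,k)=U_m(s)+\xi_m-U_k(s)-\gamma\xi_{k-1}.
\end{equation}

\textbf{Optimal stopping.}
The time of the jump to $\tau(s,m)$ is chosen in the principal's interest. Let $Y$ be the unique solution of
\begin{equation}\label{eq:Y}
Y_m(s)=\max_{k\in I(s,m)}\ \max_{a\in\BR(s,b_k(s);U_{k-1})}
\bigl[Q^p(s,b_k(s),a;Y_{k-1})-\beta(s,m,k)\bigr],
\end{equation}
which is the Bellman equation of a finite discounted MDP on the pairs $(s,m)$. Let $k^*=k^*(s,m)$ attain the outer maximum, and put $\hat b(s,m)=b_{k^*}(s)+\beta(s,m,k^*)\mathbf 1$.

\textbf{Punishment.}
For $k\ge m_1$, let $\psi_k=2H\gamma^{k-m_1}$. Define
\begin{equation}\label{eq:theta}
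\theta(s)=\min_{m_1<k\le K}\bigl[V_k(s)+\psi_k\bigr],
\end{equation}
and let $\kappa(s)$ attain the minimum. An unexpected contract in state $s$ is treated as an offer made at stage $\kappa(s)$. The term $\psi_k$ bounds what the principal could gain by waiting for the counter to reach the stopping region.

\begin{algorithm}[t]
\caption{Folded meta-algorithm}\label{alg:fold}
\begin{algorithmic}[1]
\Statex \textbf{Planning}
\State Run $K$ iterations of the meta-algorithm on the $K$-stage truncation
\State Find a window satisfying \eqref{eq:window}
\State Compute $Y$, $k^*$ and $\hat b$ from \eqref{eq:Y}, and $\kappa$ from \eqref{eq:theta}
\Statex \textbf{Play} in state $s$ with counter $m$ (initially $m=K$)
\State The principal offers $\hat b(s,m)$
\State Given the actual offer $b$, set $k:=k^*(s,m)$ if $b=\hat b(s,m)$, and $k:=\kappa(s)$ otherwise
\State The agent takes an action $a\in\BR(s,b;U_{k-1})$ with the largest $Q^p(s,b,a;Y_{k-1})$
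\State Set $m:=k-1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Consider any discounted hidden-action principal-agent MDP, any $\eps\in(0,1]$, and any
\[
K\ge K^*=O\Bigl(\frac{|S|}{(1-\gamma)\,\eps}\log\frac2\eps\Bigr).
\]
With $K$ iterations of the meta-algorithm and one further MDP solve, Algorithm~\ref{alg:fold} finds a deterministic $\eps$-SPE of the infinite-horizon game. The players' utilities in it are within $\eps H$ of $U_K(s_0)$ and $V_K(s_0)$. For rational data and $K=K^*$, such an equilibrium can be computed in time polynomial in the input size, $H$ and $1/\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It shows that conforming always gives the principal at least $\theta(s)-\eps H$, while an unexpected offer gives it at most $\theta(s)$, whatever it does afterwards. The punishment is credible because it only moves the counter to another value, where the same bounds apply. The bound $K^*$ does not depend on the numbers of actions and outcomes, or on the outcome distributions.

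\subsection{Optimality of the Truncation Length}

Discounting might suggest that $K$ should be logarithmic in $1/\eps$ and independent of $|S|$. In fact, the whole product $|S|\cdot H\cdot\eps^{-1}$ is needed.

\begin{theorem}\label{th:lower}
Let $\gamma\in[1/2,1)$, $n\ge2$ and $0<\eps\le2^{-18}$. There are a principal-agent MDP with $2n+5$ states and $O(1/\eps)$ actions and outcomes, an action $a^\circ$, and a number $K_0=\Omega(nH/\eps)$ such that:
\begin{enumerate}
\item[(a)] Every backward-induction sequence has $V_k(s_0)=0$ for all $k\le K_0$, and $a_k(s_0)=a^\circ$ for $2\le k\le K_0$.
\item[(b)] In every $\eps$-SPE, the principal's utility is at least $H/600$, and the first action is $a^\circ$ with probability at most $1/8$.
\end{enumerate}
\end{theorem}

Thus, for $K\le K_0$, no $\eps$-SPE has utilities close to those of the truncation, and no replacement for folding can deliver the conclusion of Theorem~\ref{th:main}. The proof, in Appendix~\ref{app:lower}, uses a chain of $n$ states in which the agent's rent falls through order $1/\eps$ levels. This takes order $H/\eps$ stages at each state, and the rent at a state cannot start to fall until the rent at its predecessor has fallen by a constant fraction of its range.

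\section{Stationary Setting}\label{sec:stationary}

Policies are \emph{stationary} if they have the form $\rho(s)$ and $\pi(s,b)$. The next theorem explains why Algorithm~\ref{alg:fold} leaves this class.

\begin{theorem}\label{th:stationary}
Every discounted principal-agent MDP has a stationary SPE in which the principal randomizes between at most two contracts in each state. However, for every rational $\gamma\in(0,1)$ there is a constant $\eps>0$ such that, with two actions and two outcomes:
\begin{enumerate}
\item[(a)] finding a stationary $\eps$-SPE is PPAD-hard;
\item[(b)] some two-state MDP has no deterministic stationary $\eps$-SPE.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stationary}. Unless PPAD problems are solvable in polynomial time, no efficient modification of the meta-algorithm can keep its output stationary. Table~\ref{tab:summary} collects the results.

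\begin{table}[t]
\centering
\caption{Subgame perfection with hidden actions}\label{tab:summary}
\begin{tabular}{lll}
\toprule
horizon & policies & result\\
\midrule
finite & deterministic, Markov & SPE in $T+1$ iterations \cite{ivanov}\\
infinite & deterministic, one counter & $\eps$-SPE in $O(|S|H\eps^{-1}\log(2/\eps))$ iterations\\
infinite & arbitrary & truncations need $\Omega(|S|H/\eps)$ stages\\
infinite & randomized, stationary & SPE exists; $\eps$-SPE is PPAD-hard\\
infinite & deterministic, stationary & $\eps$-SPE may not exist\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We extended the finite-horizon guarantee for the meta-algorithm to all discounted principal-agent MDPs, with $|S|H/\eps$ taking the place of the horizon up to a logarithm. The extension costs one counter and an $\eps H$ error for the principal. Two questions remain open. The first is whether the logarithm can be removed. The second is whether an exact history-dependent SPE can be found in polynomial time. Our lower bound does not exclude this, since it concerns truncations and its instances grow with $1/\eps$.

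\appendix

\section{Proofs and Derivations (Sections \ref{sec:infinite} and \ref{sec:stationary})}

Appendix~\ref{app:window} establishes two facts about backward-induction sequences. The next three subsections prove the three theorems in order.

\subsection{Bounded Values and the Window}\label{app:window}

Let $\mathcal D=\{(U,V)\in\mathbb R^S\times\mathbb R^S: U\ge-H,\ V\ge-H,\ U+V\le2H\}$. All coordinates of a point of $\mathcal D$ lie in $[-H,3H]$.

\begin{lemma}\label{lem:bounds}
If $(U_{k-1},V_{k-1})\in\mathcal D$, then the maximum in \eqref{eq:bi} is attained and $(U_k,V_k)\in\mathcal D$.
\end{lemma}

\begin{proof}
For a fixed action, the maximization is an LP whose objective is bounded above, since $b\ge0$. The zero contract is feasible for at least one action. So the maximum is attained, and $V_k\ge-1-\gamma H=-H$. Payments are non-negative, so $U_k\ge-H$ as well. They cancel in the sum, which gives $U_k+V_k\le2+2\gamma H=2H$.
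\end{proof}

\begin{lemma}\label{lem:window}
If $K\ge K^*$, then a window satisfying \eqref{eq:window} exists.
\end{lemma}

\begin{proof}
Cover $[-H,3H]$ by $\lfloor20/\eps\rfloor+1$ disjoint half-open intervals of length $\delta$. Consider the $2|S|$ real sequences $(U_k(s))_{0\le k\le K}$ and $(V_k(s))_{0\le k\le K}$. For each sequence and each interval that it visits, mark the largest index of a visit. At most $N$ indices are marked.

The indices $0,\dots,K^*-1$ form $N+1$ blocks of $2L+1$ consecutive integers, so some block $[m_0,m_2]$ has no mark. An interval that a sequence visits in this block is therefore visited by the same sequence again after $m_2$.
\end{proof}

\subsection{Folded Meta-Algorithm finds $\eps$-SPE (Proof of Theorem~\ref{th:main})}\label{app:main}

Let $(\rho,\pi)$ be the policies of Algorithm~\ref{alg:fold}. The counter is a function of the history, and both policies depend on the history only through $(s,m)$. It therefore suffices to check Definition~\ref{def:spe} at every pair $(s,m)$ with $m_0\le m\le K$.

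Since $\gamma^L\le e^{-L/H}\le\eps/20$, we have
\begin{equation}\label{eq:small}
4H\gamma^L\le\delta,\qquad\text{and}\qquad \xi_k\le\delta,\quad\psi_k\le\delta\quad\text{for }k>m_2.
\end{equation}
Also, $\xi_k=\gamma\xi_{k-1}$ and $\psi_k=\gamma\psi_{k-1}$ for $k>m_1$.

\begin{lemma}\label{lem:agent}
All contracts $\hat b(s,m)$ are non-negative. Under $(\rho,\pi)$, the values at $(s,m)$ are $U_m(s)+\xi_m$ for the agent and $Y_m(s)$ for the principal. Condition (i) of Definition~\ref{def:spe} holds.
\end{lemma}

\begin{proof}
For $k=m$, the bonus is $\xi_m-\gamma\xi_{m-1}\ge0$. For $m\le m_1$ and $k=\tau=\tau(s,m)$, it is
\begin{equation}\label{eq:jump}
\beta(s,m,\tau)=U_m(s)-U_\tau(s)+2\delta-\xi_\tau,
\end{equation}
which is non-negative by \eqref{eq:window} and \eqref{eq:small}.

Put $\hat U_m=U_m+\xi_m$. For $k=k^*(s,m)$, equations \eqref{eq:bi} and \eqref{eq:bonus} give
\[
\max_aQ(s,\hat b(s,m),a;\hat U_{k-1})=U_k(s)+\beta(s,m,k)+\gamma\xi_{k-1}=\hat U_m(s).
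\]
So $\hat U$ solves the Bellman optimality equation of the finite MDP that the agent faces against $\rho$. After an arbitrary offer $b$, with $k$ as in the algorithm, the agent's optimal actions are therefore $\BR(s,b;\hat U_{k-1})=\BR(s,b;U_{k-1})$. The policy $\pi$ always takes one of them, so it is optimal and has value $\hat U$.

A constant bonus changes neither this set nor the principal's ranking of actions. Hence, after $\hat b(s,m)$, the agent's action attains the inner maximum in \eqref{eq:Y}. Thus $Y$ solves the policy evaluation equation for $(\rho,\pi)$ and is the principal's value. It follows that, after any offer, the agent's rule breaks ties in favor of the principal.
\end{proof}

The next lemma bounds the value of conforming from below. Above $m_1$, the principal has the option of postponing the jump for at least $L$ steps. At or below $m_1$, it has the option of jumping at once.

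\begin{lemma}\label{lem:floor}
For all $(s,m)$, we have $Y_m(s)\ge\theta(s)-5\delta$.
\end{lemma}

\begin{proof}
Let $D_m=Y_m+\xi_m-V_m=(Y_m+\hat U_m)-(V_m+U_m)$. The first bracket is an expected discounted sum of $r+r^p$, so it is at least $-2H$. The second is at most $2H$. Hence $D_{m_0}\ge-4H$.

For $m>m_0$, the choice $k=m$, $a=a_m(s)$ is available in \eqref{eq:Y}. Substituting $Y_{m-1}=V_{m-1}+D_{m-1}-\xi_{m-1}$ gives
\[
Y_m(s)\ge V_m(s)+\gamma\min_{s'}D_{m-1}(s')-\gamma\xi_{m-1}-(\xi_m-\gamma\xi_{m-1}).
\]
That is, $D_m(s)\ge\gamma\min_{s'}D_{m-1}(s')$. By \eqref{eq:small}, we get $D_m\ge-\delta$ for all $m\ge m_1$.

For $k>m_2$, \eqref{eq:theta} and \eqref{eq:small} give $V_k(s)\ge\theta(s)-\delta$. By the second inequality in \eqref{eq:window}, it follows that $V_m(s)\ge\theta(s)-2\delta$ for every $m\in[m_0,K]$.

If $m>m_1$, then
\[
Y_m(s)=V_m(s)+D_m(s)-\xi_m\ge(\theta(s)-2\delta)-\delta-2\delta.
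\]
If $m\le m_1$, take $k=\tau=\tau(s,m)$ in \eqref{eq:Y}. Since $I(s,\tau)=\{\tau\}$ and $\beta(s,\tau,\tau)=0$, this choice has value $Y_\tau(s)-\beta(s,m,\tau)$. By \eqref{eq:jump},
\[
Y_m(s)\ge V_\tau(s)+D_\tau(s)-\bigl(U_m(s)-U_\tau(s)\bigr)-2\delta
\ge(\theta(s)-\delta)-\delta-\delta-2\delta.\qedhere
\]
\end{proof}

We now bound the value of deviating from above. Let $Z_m(s)$ be the supremum of the principal's value against $\pi$ from $(s,m)$, over all its policies. Then $Y_m(s)\le Z_m(s)\le H$. An offer $b$ that leads to stage $k$ and action $a$ earns at most $Q^p(s,b,a;Z_{k-1})$, regardless of later play.

\begin{lemma}\label{lem:ceiling}
We have $Z_m\le V_m+\psi_m$ for $m\ge m_1$. At every pair $(s,m)$, a policy that starts with an offer $b\ne\hat b(s,m)$ earns at most $\theta(s)$ against $\pi$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the maximum of $(Z_m(s)-V_m(s)-\psi_m)^+$ over $s\in S$ and $m\in[m_1,K]$. For any $k>m_1$, $b\in B$ and $a\in\BR(s,b;U_{k-1})$, optimality in \eqref{eq:bi} gives
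\begin{equation}\label{eq:super}
Q^p(s,b,a;Z_{k-1})\le Q^p(s,b,a;V_{k-1})+\gamma\psi_{k-1}+\gamma\Delta
\le V_k(s)+\psi_k+\gamma\Delta.
\end{equation}
If $m>m_1$, every offer leads to $k=m$ or $k=\kappa(s)$. In both cases $V_k(s)+\psi_k\le V_m(s)+\psi_m$, so $Z_m(s)\le V_m(s)+\psi_m+\gamma\Delta$. If $m=m_1$, then $Z_m(s)-V_m(s)\le2H=\psi_m$. Therefore $\Delta\le\gamma\Delta$, and $\Delta=0$.

The second claim is \eqref{eq:super} with $k=\kappa(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:agent} gives condition (i). For (ii), let $G=\max_{s,m}(Z_m(s)-Y_m(s))$. At $(s,m)$, a policy that starts with $\hat b(s,m)$ earns at most $Y_m(s)+\gamma G$. By Lemmas~\ref{lem:floor} and~\ref{lem:ceiling}, any other first offer earns at most $Y_m(s)+5\delta$. Randomizing the first offer averages these bounds. Hence $G\le\max\{\gamma G,5\delta\}$, which gives $G\le5\delta=\eps H$.

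Play starts with counter $K>m_2$. The agent's utility is $U_K(s_0)+\xi_K$, where $0\le\xi_K\le\delta$. For the principal,
\[
V_K-2\delta\le V_K+D_K-\xi_K=Y_K\le Z_K\le V_K+\delta.
\]

For the running time, compute \eqref{eq:bi} with $K|S||A|$ LPs, taking basic optimal solutions. Their constraint matrices do not depend on $k$, and their right-hand sides are affine in $U_{k-1}$. By Cramer's rule, each stage multiplies a common denominator of all values by an integer whose bit length is polynomial in the input size. Since the values are bounded, all bit lengths are polynomial in the input size and $K$. The window is found by direct search. Finally, \eqref{eq:Y} is a discounted MDP with at most $|S|(K+1)$ states and $2|A|$ actions per state, which one more LP solves.
\end{proof}

\subsection{Shorter Truncations fail (Proof of Theorem~\ref{th:lower})}\label{app:lower}

Let $J=\lfloor1/(4096\eps)\rfloor\ge64$, $M=\lfloor JH/80\rfloor\ge1$ and $K_0=(n-1)M=\Omega(nH/\eps)$. In this subsection, values and payments are measured in units of $H/16$. The principal's tolerance is then
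\[
e=16\eps\le\frac1{256J}.
\]

\paragraph{Construction.}
A \emph{sink} is an absorbing state with constant rewards. There are four \emph{corner} sinks with rewards $(r,r^p)=(\pm1,\pm1)$, whose discounted rewards are $(\pm16,\pm16)$ in our units. A fifth sink $c_0$ has discounted rewards $(-1,0)$. The other states are $c_i$ and $d_i$ for $1\le i\le n$, and they have no immediate rewards. The initial state is $s_0=c_n$. In the sinks and in the states $d_i$, all actions produce the same outcome.

We say that an outcome \emph{leads to} $\sum_t\alpha_t[t]+(u,v)$ if the next state is $t$ with probability $\alpha_t/\gamma$ and is otherwise a corner. The corners are mixed so that their rewards contribute $(u,v)$ to the players' values, discounted to the current step. This is possible whenever $\alpha_t\ge0$ and $|u|,|v|\le16(\gamma-\sum_t\alpha_t)$. That condition holds below because $\gamma\ge1/2$.

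The outcome in $d_i$ leads to
\[
\Bigl(1-\frac2H\Bigr)[d_i]+\frac1{2H}[c_i]+\frac1{JH}[c_{i-1}]+(0,0).
\]
In $c_i$ with $i\ge1$, each \emph{level} $x\in X=\{0,1/J,\dots,1\}$ has three outcomes:
\[
\begin{array}{lll}
o_x&\text{leads to}&(-3,\ 3-31x/32),\\[2pt]
o'_x&\text{leads to}&(-x,\ -4),\\[2pt]
o''_x&\text{leads to}&\frac14[d_i]+(-15x/16,\ -4).
\end{array}
\]
Each level also has three actions. The \emph{work} action $w_x$ produces $o_x$. Each of the two \emph{shirk} actions produces $o_x$ with probability $1/2$; otherwise, the first produces $o'_x$ and the second produces $o''_x$. We set $a^\circ=w_0$.

The \emph{worth} of an outcome to the agent is its payment plus its discounted continuation value. The agent weakly prefers $w_x$ to both shirk actions of level $x$ exactly when $o_x$ is worth at least as much as each of $o'_x$ and $o''_x$. If the agent's value at $d_i$ is $-y/4$ and there are no other payments, the larger worth of those two outcomes is
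\[
R(x,y)=-x+\tfrac1{16}(x-y)^+ .
\]
We will use the identity
\begin{equation}\label{eq:identity}
-\tfrac{31}{32}x-R(x,y)=\tfrac1{32}\bigl(y-|x-y|\bigr).
\end{equation}

\paragraph{Truncations move slowly.}
Put $g_k=1-\gamma^k$, $p_{i,k}=-U_k(c_i)$ and $y_{i,k}=-4U_k(d_i)$. Nothing is paid in sinks or in $d_i$. With $k$ steps remaining, the corner contributions are scaled by $g_{k-1}$. We have $p_{0,k}=g_k$, and for $i,k\ge1$,
\begin{equation}\label{eq:delay}
y_{i,k}=\Bigl(1-\frac2H\Bigr)y_{i,k-1}+\frac2H\Bigl(p_{i,k-1}+\frac2J\,p_{i-1,k-1}\Bigr).
\end{equation}

\begin{lemma}\label{lem:round}
For $i,k\ge1$, we have $0\le p_{i,k}\le g_k$ and $p_{i,k}\le y_{i,k-1}+g_{k-1}/(2J)$. If $k\ge2$ and $y_{i,k-1}<g_{k-1}/(2J)$, then $a_k(c_i)=w_0$ and $p_{i,k}=V_k(c_i)=0$.
\end{lemma}

\begin{proof}
We use induction on $k$, and also prove that $-g_k\le U_k\le0$ and $V_k\le g_k$ at all states $c_i$ and $d_i$. These bounds are clear at $c_0$, and they pass to $d_i$ through its transition. For $k\le1$, all values outside the sinks are zero.

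Let $k\ge2$, $g=g_{k-1}>0$ and $y=y_{i,k-1}\ge0$. To implement $w_x$, the outcome $o_x$ must be worth at least $R(gx,y)$, which lies in $[-gx,0]$. Paying $3g+R(gx,y)$ on $o_x$ and nothing else is enough, since actions of other levels then give the agent at most $-3g/2$. By \eqref{eq:identity}, the principal's best value from $w_x$ is $(y-|gx-y|)/32$. This is zero for $x=0$. A shirk action gives the principal at most $\frac12\cdot3g+\frac12(-4g+g/4)<0$.

Hence $a_k(c_i)=w_x$, where $gx$ is a point of $gX$ nearest to $y$. In particular, $gx\le y+g/(2J)$, and $x=0$ if $y<g/(2J)$. All claims follow from $U_k(c_i)=R(gx,y)\in[-gx,0]$ and $0\le V_k(c_i)\le gx/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
We show by induction on $i$ that $p_{i,k}\le g_k/8$ for all $k\le iM$. This is trivial for $i=0$. Assume it for $i-1$, and put $t=(i-1)M$. By \eqref{eq:delay}, Lemma~\ref{lem:round} and induction on $k$,
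\begin{equation}\label{eq:frozen}
p_{i,k}=0\quad\text{and}\quad y_{i,k}\le\frac{g_k}{4J}\qquad\text{for }k\le t.
\end{equation}

Let $\mu_k=\frac1{4J}+\frac{5(k-t)^+}{JH}$. We claim that $y_{i,k}\le g_k\mu_k$ for all $k$. For $k\le t$, this is \eqref{eq:frozen}. Let $k>t$, and assume the claim for smaller indices. Both $g_k$ and $\mu_k$ are nondecreasing, so Lemma~\ref{lem:round} gives $p_{i,k-1}\le g_k(\mu_{k-1}+\frac1{2J})$ and $p_{i-1,k-1}\le g_k$. Then \eqref{eq:delay} yields
\[
y_{i,k}\le g_k\Bigl(\mu_{k-1}+\frac2H\cdot\frac5{2J}\Bigr)=g_k\mu_k.
\]
For $k\le t+M$, we conclude that $p_{i,k}\le g_k(\frac1{4J}+\frac1{16}+\frac1{2J})\le g_k/8$. This completes the induction on $i$.

Part (a) now follows from \eqref{eq:frozen} with $i=n$ and Lemma~\ref{lem:round}.
\end{proof}

\paragraph{Equilibria have low rents.}
Fix any $\eps$-SPE, and let $W=U+V$, the expected discounted sum of both players' rewards. For a state $t$, take extrema over all histories that end in $t$ and define
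\[
\underline V(t)=\inf V(h),\qquad \overline W(t)=\sup W(h),\qquad \overline U(t)=\overline W(t)-\underline V(t).
\]
These are finite, since the principal can always stop paying. Moreover, $U(h)\le\overline U(t)$ for every history ending in $t$.

We use two observations. First, once play is in a sink, the expected discounted future payments are at most $e$, again because the principal can stop paying. Second, from any $c_i$ or $d_i$ and under any policies, $W\le0$ and the principal's expected discounted rewards are at most $3$. The bound on $W$ holds because $c_0$ and every pair $(u,v)$ in the construction have a non-positive sum. For the other bound, a supremum $z>3$ would satisfy $z\le\max\{3,\gamma z,-\frac12+\frac z8\}$, which is impossible.

\begin{lemma}\label{lem:step}
Let $i\ge1$. If $\overline U(c_{i-1})\le-7/8$, then $32\,\underline V(c_i)\ge7/8$ and $\overline U(c_i)\le-7/8$.
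\end{lemma}

\begin{proof}
Write $v=\underline V(c_i)$.

\emph{Step 1: the agent's value at $c_i$.}
Condition on a history ending in $c_i$, a contract, and an optimal action of the agent. If the action is $w_x$, then $W=-31x/32$. Also $U\ge-x$, since $o_x$ is worth at least as much as $o'_x$. So $V\le x/32$ and $W\le-31V$. If the action is a shirk action, then $V\le\frac32+\frac12(-4+\frac34)<0$ and $W\le0$, so again $W\le-31V$.

Averaging gives $\overline W(c_i)\le-31v$. Together with $\overline W(c_i)\le0$, this yields
\begin{equation}\label{eq:Ubar}
\overline U(c_i)\le-\max\{v,32v\}.
\end{equation}

\emph{Step 2: the agent's value at $d_i$.}
The discounted probabilities of leaving $d_i$ for $c_i$ and for $c_{i-1}$ are $\frac14$ and $\frac1{2J}$. Hence
\[
\overline W(d_i)\le\tfrac14\overline W(c_i)+\tfrac1{2J}\overline W(c_{i-1}),\qquad
\underline V(d_i)\ge\tfrac14\underline V(c_i)+\tfrac1{2J}\underline V(c_{i-1})-2e.
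\]
For the second bound, let the principal pay nothing until play leaves $d_i$ and then return to $\rho$. One term $e$ covers payments in the corners, and the other is the tolerance. Subtracting the two bounds and using \eqref{eq:Ubar} and the hypothesis,
\[
-4\overline U(d_i)\ge\max\{v,32v\}+\frac7{4J}-8e\ge y,
\qquad\text{where }y:=\max\{v,32v\}+\frac3{2J}.
\]

\emph{Step 3: a deviation at $c_i$.}
Fix $x\in X$ and put $R=R(x,y)\ge-1$. Let the principal offer $3+R+2e$ on $o_x$ and nothing else, and then return to $\rho$. The outcome $o_x$ is worth at least $R+2e$. By Step 2, $o'_x$ and $o''_x$ are worth at most $R+e$. An action of another level $x'$ gives the agent at most $\frac12(-3+R(x',y))+e$. This is at most $R+e$, because $R(x',y)\le R+1$ and $R\ge-1$.

So $w_x$ is the unique best response. By \eqref{eq:identity}, the deviation earns at least $(y-|x-y|)/32-3e$. It is available after every history ending in $c_i$. Adding the tolerance $e$ and using $128e\le1/(2J)$, we obtain
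\begin{equation}\label{eq:guarantee}
32v\ge\max_{x\in X}\bigl(y-|x-y|\bigr)-\frac1{2J}.
\end{equation}

\emph{Step 4: solving the inequality.}
If $y<0$, then $v<0$ and $y=v+\frac3{2J}$. Taking $x=0$ in \eqref{eq:guarantee} gives $32v\ge2v+\frac5{2J}$, a contradiction. If $0\le y\le1$, the level nearest to $y$ gives $32v\ge y-\frac1J\ge32v+\frac1{2J}$, also a contradiction. So $y>1$, and $x=1$ gives $32v\ge1-\frac1{2J}\ge\frac78$. The bound on $\overline U(c_i)$ follows from \eqref{eq:Ubar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
We have $\overline U(c_0)\le-1+e\le-7/8$. By Lemma~\ref{lem:step} and induction, the principal's utility at $c_n$ is at least $7/256$. In the original units, this is $7H/4096\ge H/600$. By Step 1, its value is at most $0$ conditional on $w_0$, and at most $1/32$ conditional on any action. So $w_0$ has probability at most $1/8$.
\end{proof}

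\subsection{Stationary SPE exist but are hard to find (Proof of Theorem~\ref{th:stationary})}\label{app:stationary}

\paragraph{Existence.}
Suppose that $a\in\BR(s,b;U)$. For any $U'\in\mathbb R^S$, the contract
\[
b'(o)=b(o)+\gamma\,\E_{s'\sim\mathcal T(s,o)}[U(s')-U'(s')]+\gamma\|U-U'\|_\infty
\]
is non-negative and satisfies $a\in\BR(s,b';U')$. So the set of implementable actions in $s$ does not depend on $U$, and the least expected payment that implements each of them is continuous in $U$.

For $(U,V)\in\mathcal D$ and an implementable action $a$, let $z_{s,a}$ be the pair $(Q(s,b,a;U),Q^p(s,b,a;V))$ at a cheapest implementing contract $b$. It is continuous in $(U,V)$. Let $F_s(U,V)$ be the convex hull of those pairs $z_{s,a}$ whose second coordinate is largest. The correspondence $\prod_sF_s$ has nonempty convex values and a closed graph. By Lemma~\ref{lem:bounds}, it maps the compact convex set $\mathcal D$ into itself. Kakutani's theorem gives a fixed point $(U,V)$.

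Each $F_s(U,V)$ is a segment, so $(U(s),V(s))$ is a mixture of at most two pairs $z_{s,a}$. Let $\rho(s)$ mix the corresponding contracts with the same weights. Let $\pi(s,b)$ maximize $Q^p(s,b,\cdot\,;V)$ over $\BR(s,b;U)$. Then
\[
U(s)=\E_{b\sim\rho(s)}\max_aQ(s,b,a;U),\qquad
V(s)=\max_bQ^p(s,b,\pi(s,b);V),
\]
and every contract in the support of $\rho(s)$ attains the second maximum. These are the Bellman optimality equations of the two players, so $(\rho,\pi)$ is an SPE.

\paragraph{A threshold gadget.}
Fix $\gamma$. Let $\eta\in(0,\gamma/2]$ be a sufficiently small rational constant, and set $\eps=\eta^2/H$. Constants in $O(\cdot)$ depend only on $\gamma$.

The states are a zero-reward sink and a set of nodes. Each node $w$ has a bias $t_w\in[-1,1]$ and two sets $N_0(w),N_1(w)$ of at most two nodes each. At $w$, the action \emph{work} has reward $-1/4$ and produces outcome $1$. The action \emph{shirk} has reward $0$ and produces outcomes $0$ and $1$ with equal probability. The principal's rewards are $r^p(w,0)=-1/2$ and $r^p(w,1)=(1+\eta t_w)/2$. After outcome $o$, play moves to each node of $N_o(w)$ with probability $\eta/\gamma$, and otherwise to the sink.

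\begin{lemma}\label{lem:gate}
In a stationary $\eps$-SPE, let $p_w$ be the probability of work at $w$, and let
\[
\sigma_w=t_w+\sum_{w'\in N_1(w)}p_{w'}-\sum_{w'\in N_0(w)}p_{w'}.
\]
If $\sigma_w\ge1/6$, then $p_w\ge9/10$. If $\sigma_w\le-1/6$, then $p_w\le1/10$.
\end{lemma}

\begin{proof}
The principal can stop paying, so $|U|,|V|\le4H$ in all states and $|U|,|V|\le\eta^2$ in the sink. Let $u_o$ and $v_o$ be the discounted continuation values of the agent and the principal after outcome $o$ at $w$. They are $O(\eta)$.

Work is a best response exactly when $b(1)-b(0)\ge\frac12+u_0-u_1$. The right side is positive for small $\eta$, so the zero contract implements shirk. Under the cheapest implementing contracts, the players' values are
\[
\text{work: }\Bigl(\tfrac14+u_0,\ \tfrac{\eta t_w}2+v_1+u_1-u_0\Bigr),\qquad
\text{shirk: }\Bigl(\tfrac{u_0+u_1}2,\ \tfrac{\eta t_w}4+\tfrac{v_0+v_1}2\Bigr).
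\]
The principal's gain from work over shirk is $\Gamma=\frac{\eta t_w}4+u_1-u_0+\frac{v_1-v_0}2$.

Let $z\ge0$ be the expected amount by which the equilibrium payment at $w$ exceeds the least expected payment for the action taken. Since ties are broken in its favor, the principal can obtain the better of its two displayed values by deviating once. Therefore
\begin{equation}\label{eq:regret}
z+p_w(-\Gamma)^++(1-p_w)\Gamma^+\le\eta^2.
\end{equation}
In particular, $U(w)=p_w/4+O(\eta)$ and $V(w)=O(\eta)$ at every node. Substituting these into $u_o$ and $v_o$ gives $\Gamma=\eta\sigma_w/4+O(\eta^2)$.

If $|\sigma_w|\ge1/6$ and $\eta$ is small, then $\Gamma$ has the sign of $\sigma_w$ and $|\Gamma|\ge\eta/48$. By \eqref{eq:regret}, the action that is worse for the principal has probability at most $48\eta\le1/10$.
\end{proof}

\paragraph{Hardness.}
An instance of \textsc{Pure-Circuit} is a set of nodes, each of which is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node so that all gates are satisfied:
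\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete~\cite[Theorem~2.1]{pure}.

For the output $w$ of a NOR gate, let $N_0(w)$ consist of the inputs, $N_1(w)=\emptyset$ and $t_w=1/2$. For the outputs of a PURIFY gate with input $u$, let $N_1=\{u\}$ and $N_0=\emptyset$, with biases $-1/3$ and $-2/3$. Given a stationary $\eps$-SPE, assign $0$ to $w$ if $p_w\le1/10$, assign $1$ if $p_w\ge9/10$, and assign $\bot$ otherwise.

At a NOR gate, $\sigma_w\ge3/10$ if both inputs are $0$, and $\sigma_w\le-2/5$ if some input is $1$. At a PURIFY gate, both outputs have $\sigma\le-7/30$ if the input is $0$, and $\sigma\ge7/30$ if it is $1$. For an arbitrary input, the first output has $\sigma\ge1/6$ when $p_u\ge1/2$, and the second has $\sigma\le-1/6$ otherwise. By Lemma~\ref{lem:gate}, every gate is satisfied. This proves (a).

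\paragraph{Nonexistence.}
Take a single node $w$ with $N_0(w)=\{w\}$, $N_1(w)=\emptyset$ and $t_w=1/2$. Lemma~\ref{lem:gate} excludes both $p_w=0$ and $p_w=1$. This proves (b).\qed

\end{document}
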